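# Nearly most powerful tests against product weights in polynomial time: random integration for normal mean vectors with arbitrary known covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random integration tests a linear hypothesis on high-dimensional mean vectors by averaging over a product weight. The resulting weighted $L_2$-norm uses only two moments of that weight. The test with the highest weighted average power depends instead on a $p$-fold integral, which in general does not factorize. We prove that, for normal populations with known covariance matrices, this highest power is reached to within any $\varepsilon$ by a randomized test of exact size $\vartheta$ whose cost is polynomial in $p$, $1/\varepsilon$ and $1/\vartheta$. The positive definite covariance matrices, the sample sizes and the factors of the weight are arbitrary, and the weight only has to be sampled. Weights generated by a hidden Markov chain with polynomially many states are also covered. The main step concerns any Gaussian linear model with known noise variance and such a prior. For data drawn from the model, on the event that the Bayes factor is at most $M$, both it and the posterior can be approximated with small failure probability in time polynomial in $M$ and the dimensions. The polynomials obtained have very large degree. With unknown covariances and a dimension-free number of observations per group, the size stays exact, and we bound the additional power loss by the error of a covariance estimate.

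## 1 Introduction

Studies in genomics, imaging and finance often record many more variables than subjects, and the first question asked of such data is usually whether the means differ at all. Since the work of Bai and Saranadasa [1] and Chen and Qin [2], the standard answer has been a test built on a squared norm. Which norm to use, and how much is lost by using a norm, depend on the signals one expects.

Let $x_{i1},\dots,x_{in_i}\in\mathbb R^p$ be a sample with mean $\mu_i$ and covariance matrix $\Sigma_i$, for $i=1,\dots,q$. For given scalars $\beta_i$, not all zero, consider
$$
\mathrm H_0:\ \mu\triangleq\sum_{i=1}^q\beta_i\mu_i=0\qquad\text{vs.}\qquad \mathrm H_1:\ \mu\ne0. \tag{1}
$$
Li, Hong, Niu and Bai [3] treated (1) by the random integration method of Jiang et al. [4]. They integrate $(\theta^\top\mu)^2$ against a product weight $w=\prod_kw_k$ and obtain a weighted $L_2$-norm test. They report gains for weakly dense signals, expect little gain for sparse ones, and leave other weights for future study. See [5] for general linear hypotheses and [6] for power benchmarks of two-sample random integration tests.

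A weight can be read as a description of the signals that matter. The natural target is then the largest power, averaged over $\mu\sim w$, that any test of level $\vartheta$ can have. For normal data, a quadratic statistic is locally optimal when a centered weight shrinks to the origin [7], but it need not be optimal otherwise. The Neyman–Pearson test integrates the whole likelihood against $w$. Under dependence, that integral is the partition function of a system of $p$ interacting variables, so it is unclear whether the best power is available to any feasible procedure.

Two lines of work address parts of this question. The first finds the signal strength at which detection becomes possible. This was done for independent coordinates [8, 9], for polynomially decaying correlations [10], for weakly correlated designs [11], and for equicorrelated and grouped noise [12]. The second computes the posterior in sparse regression in polynomial time, under conditions such as restricted eigenvalues, a random design or restricted isometry [13, 14, 15]. On the negative side, detecting a Gaussian mean supported on a submatrix has a gap between what is possible and what is computable, under the planted clique hypothesis [16]. There is also evidence of a gap in sparse regression when the null variance is matched to the alternative [17].

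In this paper, we show that for normal populations with known covariances there is no such gap for any product weight. The statement concerns the power itself, to any inverse-polynomial accuracy, and it needs no condition on dependence, sparsity, signs or moments. The test performs the random integration one coordinate at a time. Its ingredients are familiar from sequential Monte Carlo: unbiased resampling [18], look-ahead selection probabilities [19] and pilot draws of the future [20]. The new part is an inequality for sums of independent random vectors, Lemma A.1. It shows that a particular look-ahead rule succeeds whenever the evidence against $\mathrm H_0$ is not overwhelming. Overwhelming evidence is then recognized from a part of the data. To our knowledge, no such guarantee for arbitrary covariance matrices was available.

Section 2.1 constructs the statistic, Section 2.2 gives its accuracy and calibration, and Section 2.3 gives the power. Section 3 contains examples and Section 4 a discussion. The proofs are in Appendix A.

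## 2 Methodology and main results

### 2.1 Construction of the test statistic

We use two assumptions.

**Assumption A.** The observations are independent, $x_{ij}\sim N(\mu_i,\Sigma_i)$, and the matrices $\Sigma_i$ are positive definite and known.

**Assumption B.** The weight $w$ is the law of $\theta=(\theta_1,\dots,\theta_p)$ in a chain $(\theta_k,Z_k)_{k\le p}$ with $\theta_k\in\mathbb R$, $Z_k\in\{1,\dots,S\}$ and $Z_0=1$. The law of $(\theta_k,Z_k)$ given the past depends only on $k$ and $Z_{k-1}$, and we can draw from it.

Product weights are the case $S=1$. We count each real arithmetic operation, elementary function evaluation and random draw as one operation.

Put $\bar x=\sum_i\beta_i\bar x_i$ and $\Sigma=\sum_i\beta_i^2\Sigma_i/n_i$, so that $\bar x\sim N(\mu,\Sigma)$. The vector $y=\Sigma^{-1/2}\bar x$ follows the linear model
$$
y=A\theta+g,\qquad g\sim N(0,I_d),\qquad A=(a_1,\dots,a_p)\in\mathbb R^{d\times p}, \tag{2}
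$$
with $d=p$, $A=\Sigma^{-1/2}$ and $\theta=\mu$. We treat (2) for an arbitrary matrix $A$. Write $\mathrm P_0$ for the law when $\theta=0$, and $\mathrm P_w$ for the law when $\theta\sim w$ independently of $g$. With $\varphi$ the standard normal density on $\mathbb R^d$, the Bayes factor and the best average power are
$$
L(y)=\int\frac{\varphi(y-A\theta)}{\varphi(y)}\,w(d\theta),\qquad
\Pi_w(\vartheta)=\sup\{\mathbb E_w\psi(y):\ 0\le\psi\le1,\ \mathbb E_0\psi(y)\le\vartheta\}.
$$
No level-$\vartheta$ test of (1) based on the full data can guarantee more than $\Pi_w(\vartheta)$ for all values of the nuisance means. Indeed, $\bar x$ is sufficient in the submodel $\mu_i=\beta_in_i^{-1}\Sigma_i\Sigma^{-1}\mu$.

Call $\xi_k=(\theta_l,Z_l)_{l\le k}$ a path of length $k$, and call $H_k=\sum_{l\le k}\theta_la_l$ its head. Given integers $J\le N$, we estimate $L(y)$ as follows.

1. For each $j\le J$, independently, let $\bar\theta^{(j)}$ be the average of 36 independent draws from $w$. Define the *guides* $G_{kj}=\sum_{l>k}\bar\theta^{(j)}_la_l$.
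2. Start with $N$ empty paths, each of mass $\omega_i=1/N$.
3. For $k=0,\dots,p-1$, let $H^i$ and $\omega_i$ be the heads and masses of the current paths, and compute
$$
D_{kj}=\sum_{i=1}^N\omega_i\varphi(y-H^i-G_{kj}),\qquad
\pi_i=\frac{\omega_i}{J}\sum_{j=1}^J\frac{\varphi(y-H^i-G_{kj})}{D_{kj}}. \tag{3}
$$
Replace the current paths by $N$ new ones, produced independently. To produce one, choose an index $I$ with probabilities $(\pi_i)$, extend path $I$ by one step of the chain, and give it mass $\omega_I/(N\pi_I)$.
4. From the final paths, return $\hat L=\sum_i\omega_i\varphi(y-H^i)/\varphi(y)$. Also return the vector $\hat\theta$ of one final path, chosen with probability proportional to its term in this sum.

The procedure takes $O(dpN^2)$ operations.

**Lemma 2.1.** *Under Assumption B, $\mathbb E(\hat L\mid y)=L(y)$ for all $y$, $A$, $J$ and $N$.*

**Remark 2.2.** A guide is a guess at the part of the signal not yet generated. Normalizing each guide separately in (3) keeps a share of the paths for every guess. This matters when a large head can be cancelled by later coordinates.

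### 2.2 The accuracy of $\hat L$ and the null calibration of $T_n$

The following theorem says that the Bayes factor can be computed at a cost polynomial in a bound on its value.

**Theorem 2.3.** *Consider (2) with any $A$, and let $w$ satisfy Assumption B. Let $M\ge1$ and $\eta\in(0,1)$. Take an integer $b\ge100MSp/\eta$, and set $J=b^{237}$ and $N=J^{19}$. Then*
$$
\mathbb E_w\Big[\,\big|\hat L/L(y)-1\big|\;;\;L(y)\le M\Big]\le\eta. \tag{4}
$$
*The same bound holds with $|\hat L/L(y)-1|$ replaced by the total variation distance between the law of $\hat\theta$ given $y$ and the posterior law of $\theta$ given $y$.*

Theorem 2.3 says nothing when $L(y)$ is huge, and there a test must still reject. For this purpose we reveal the coordinates of $y$ one by one. Fix a level $\vartheta\in(0,1)$ and an accuracy $\varepsilon\in(0,1)$, and put
$$
\Delta=\frac{16d}{\varepsilon\vartheta},\qquad B=\Big\lceil\frac{256}{\vartheta\varepsilon^3}\Big\rceil .
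$$
Let $L_j$ be the Bayes factor of $(y_1,\dots,y_j)$. Let $\hat L_j$ be its estimate, computed from the first $j$ rows of (2) and tuned as in Theorem 2.3 with $M=2\Delta^2$ and $\eta=1/\Delta$. The test statistic is
$$
T_n=\begin{cases}\infty,&\text{if }\hat L_j>\Delta\text{ or }e^{y_j^2/2}>\Delta\text{ for some }j\le d,\\ \hat L_d,&\text{otherwise.}\end{cases}
$$

We calibrate it by a Monte Carlo rank, in the manner of [21]. Compute the same statistic, with fresh randomness, from each of $B$ independent $N(0,I_d)$ reference vectors. Break ties by attaching an independent uniform variable to each of the $B+1$ values. Let $\mathcal N$ be the number of reference values that exceed $T_n$, and let $U$ be a further uniform variable on $(0,1)$. The test rejects $\mathrm H_0$ when
$$
(\mathcal N+U)/(B+1)\le\vartheta. \tag{5}
$$
Under $\mathrm H_0$ the $B+1$ values are exchangeable, so the left side is uniform on $(0,1)$. The size is therefore exactly $\vartheta$, and this remains true for any choice of $J$ and $N$.

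### 2.3 The power analysis

The main result is the following.

**Theorem 2.4.** *There is an absolute constant $C$ with the following property. For every $A\in\mathbb R^{d\times p}$, every weight satisfying Assumption B, and all $\vartheta,\varepsilon\in(0,1)$, the test (5) has size $\vartheta$ in model (2), takes at most $\{2Spd/(\varepsilon\vartheta)\}^{C}$ operations, and satisfies*
$$
\mathrm P_w(\text{reject }\mathrm H_0)\ \ge\ \Pi_w(\vartheta)-\varepsilon .
$$
*In particular, under Assumption A this holds for hypothesis (1), for all $p$ and all $n_1,\dots,n_q\ge1$.*

Simulating the test under $\mathrm P_w$ thus also estimates $\Pi_w(\vartheta)$ in polynomial time. The theorem covers several linearly independent constraints $\sum_i\beta_{li}\mu_i=0$ as well, because the stacked sample contrasts are again normal with known covariance.

When the sparsity or the amplitude is uncertain, one may prefer a guarantee over a family of weights.

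**Corollary 2.5.** *In model (2), let $w^{(1)},\dots,w^{(m)}$ satisfy Assumption B, and let $v$ be the supremum of $\min_i\mathbb E_{w^{(i)}}\psi$ over all tests $\psi$ of level $\vartheta$. There is a randomized test of size $\vartheta$ whose average power is at least $v-\varepsilon$ under every $w^{(i)}$. Its cost is polynomial in $m,S,p,d,1/\varepsilon$ and $1/\vartheta$.*

Now suppose that the $\Sigma_i$ are unknown and that $n_0=\min_in_i\ge B+1$. Bennett's transformation [22] supplies the reference vectors. Let $O_i$ be an $(n_0-1)\times n_i$ matrix whose rows are orthonormal and sum to zero, and put
$$
z_l=\sum_{i=1}^q\frac{\beta_i}{\sqrt{n_i}}\sum_{j=1}^{n_i}(O_i)_{lj}\,x_{ij},\qquad l=1,\dots,n_0-1.
$$
These vectors are independent $N(0,\Sigma)$ and are independent of $\bar x$. Let $\hat\Sigma$ be a positive definite matrix, independent of $(\bar x,z_1,\dots,z_B)$. Apply (5) with $A=\hat\Sigma^{-1/2}$, $y=A\bar x$ and reference vectors $Az_1,\dots,Az_B$.

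**Corollary 2.6.** *Let Assumptions A and B hold, except that the $\Sigma_i$ are unknown, and let $n_0\ge B+1$. This test has size exactly $\vartheta$. Its average power is at least*
$$
\Pi_w(\vartheta)-\varepsilon-\frac{12}{\vartheta}\,\mathbb E\big\|\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}-I_p\big\|_F ,
$$
*where $\Pi_w(\vartheta)$ is the best average power with known covariances.*

If $\hat\Sigma$ is the average of $z_lz_l^\top$ over the remaining $n'=n_0-1-B\ge p$ vectors, the expectation is at most $\sqrt{p(p+1)/n'}$. For larger $p$, the power bound is informative only with a structured model or outside information on the covariances.

## 3 Illustrative examples

We report no simulations. The examples below show what the theorems cover and why simpler statements fail.

**Example 1 (weights covered).** Independent effects with any marginal laws have $S=1$, whether they are sparse, dense, skewed or heavy-tailed. A mixture of $m$ product weights has $S=m$. The signals studied in [3] have exactly $s$ nonzero entries of a common size. Placing these entries uniformly at random, or in a consecutive block at a random position, gives $S=s+1$, with $Z_k$ the number of nonzero entries so far.

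**Example 2 (no weighted norm suffices).** Let $\Sigma=I_p$ and $0<\delta<1/2$. Let the entries of $\mu$ independently equal $\nu=2\sqrt{\log p}$ with probability $p^{\delta-1}$, and zero otherwise. For every nonzero $W\succeq0$, the signal-to-noise ratio of $y^\top Wy$ satisfies
$$
\mathbb E\,\frac{\mu^\top W\mu}{\sqrt{\operatorname{tr}W^2}}\le\|\mathbb E\mu\mu^\top\|_F\le\nu^2(p^{\delta-1/2}+p^{2\delta-1})\to0 .
$$
Yet the test $\max_ky_k>\sqrt{3\log p}$ shows that $\Pi_w(\vartheta)\to1$.

**Example 3 (plain Monte Carlo integration fails).** Let $\Sigma=I_p$ and $\theta_k=\pm p^{-1/4}$, with independent fair signs. Then $\mathbb E_0L^2=\cosh^p(p^{-1/2})\le e^{1/2}$, so $L$ and $1/L$ are bounded in $\mathrm P_w$-probability. The average $\tilde L$ of $\varphi(y-\theta)/\varphi(y)$ over $N$ independent draws from $w$ satisfies $\mathbb E_0\tilde L^{1/2}\le\sqrt N e^{-\sqrt p/8}$. Hence $\tilde L\to0$ in probability under both hypotheses whenever $N=o(e^{\sqrt p/4})$.

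**Example 4 (being able to sample $w$ is not enough).** Let $\Sigma=I_p$ and $m=\lceil e^{p^{1/4}}\rceil$. Let $w$ be uniform on $m$ points $v_i$ drawn independently from $N(0,p^{-2/3}I_p)$. For most such $w$, rejecting when $\max_i\langle v_i,y\rangle/|v_i|>2p^{1/8}$ gives vanishing errors of both kinds.

Now take a level-$\vartheta$ procedure that knows $w$ only through $o(m)$ independent draws. With probability tending to one, the true signal is not among these draws. On that event, after averaging over the $v_i$, the vector $y$ is $N(0,(1+p^{-2/3})I_p)$ and independent of the draws. This law is within $O(p^{-1/6})$ of $\mathrm P_0$ in total variation. The power of the procedure, averaged over the choice of $w$, is therefore at most $\vartheta+o(1)$.

**Example 5 (worst-case observations are hard).** Given integers $c_0,\dots,c_m$, put $t=\sqrt{2m\log2}$, $d=2$ and $p=m+1$. For $k\le m$, let $a_k=(2mc_k,0)^\top$ and let the $\theta_k$ be independent and uniform on $\{0,1\}$. Let $a_p=(-2mc_0,t)^\top$ and $\theta_p=1$. At $y=(0,t)^\top$, the value $L(y)$ is the number of solutions of $\sum_{k=1}^m c_k\theta_k=c_0$ plus a remainder in $[0,1/2)$. Distinguishing $L(y)\ge1$ from $L(y)<1/2$ at an arbitrary $y$ is thus NP-hard. This is why (4) averages over the data.

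## 4 Conclusions and discussions

For normal populations with known covariances, the best average power against any product weight can be approached to any accuracy in polynomial time. The same holds for hidden Markov weights with polynomially many states, and for the maximin power over a polynomial-size family of such weights.

The result classifies the problem and is not a practical tuning rule. The exponents in Theorem 2.3 are very large, and we have not tried to reduce them. Since the size is exact for every $J$ and $N$, the test may be run with any budget, but its power at moderate budgets remains to be studied. Two further questions are left open. One is whether the comparison in Corollary 2.6 extends to unstructured covariances when $n_0$ is between $p$ and $p^2$. The other is what survives for the non-normal factor model of [3].

## Appendix A Proofs of main results

Throughout, $\gamma$ is the standard normal measure on $\mathbb R^d$.

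### A.1 Proof of Lemma 2.1

Fix $y$ and the guides. Let $\nu_k=\sum_i\omega_i\delta_{\xi^i}$ be the measure formed by the paths of length $k$. For a function $u\ge0$ of $\xi_{k+1}$, write $\bar u(\xi_k)$ for its conditional expectation under the chain.

Given the first $k$ rounds, $\nu_{k+1}(u)$ is an average of $N$ independent terms of the form $\omega_Iu/\pi_I$. Its conditional mean is $\nu_k(\bar u)$, and its conditional variance is at most
$$
\frac1N\sum_i\frac{\omega_i^2}{\pi_i}\,\overline{u^2}(\xi^i). \tag{6}
$$
By induction, $\mathbb E\nu_k$ is the law of $\xi_k$. Taking $k=p$ and $u=\varphi(y-A\theta)/\varphi(y)$ proves the lemma. ∎

### A.2 Proof of Theorem 2.3

We first prove the inequality on which everything rests. For a random vector $X$ independent of $g$, let $f_X$ be the density of $g+X$, and let $L_X=f_X/\varphi$.

**Lemma A.1.** *Let $H$, $R$ and $g\sim\gamma$ be independent random vectors in $\mathbb R^d$. Put $Y=H+R$ and $y=g+Y$. Let $G$ be the average of 36 further independent copies of $R$, let $r$ be any probability density on $\mathbb R^d$, and define*
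$$
\Lambda=\frac{f_R(y-H)\,r(y-G)}{f_Y(y)\,\varphi(y-H-G)} .
$$
*For every $b\ge100$, the event*
$$
E=\big\{L_Y(y)\le b,\ \ \mathrm P(\Lambda\le b^{4000}\mid g,H,R)<b^{-200}\big\}
$$
*has probability at most $1/b$.*

*Proof.* Suppose that $\mathrm P(E)>1/b$. We will use that, for every Borel set $\mathcal D$,
$$
\mathrm P(L_Y(y)\le b,\ y\in\mathcal D)\le b\,\gamma(\mathcal D). \tag{7}
$$
Primes on random vectors denote independent copies.

*Step 1: a convex set of signals with small inner products.* This step is a truncated second moment calculation, as in [8], used in the converse direction. The function
$$
F(u)=L_{Y/6}(u)=\mathbb E\exp\{\langle u,Y\rangle/6-|Y|^2/72\}
$$
is convex, and $\int F\,d\gamma=1$. Let $K$ be the intersection of $\{u:F(u)\le b^3,\ F(-u)\le b^3\}$ with a centered ball of Gaussian measure at least $1-b^{-3}$. Then $K$ is bounded, convex and symmetric, and $\gamma(K^c)\le3b^{-3}$.

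Marginals of log-concave functions are log-concave [23], so $x\mapsto\gamma(K-x)$ is log-concave. Hence
$$
\mathcal C=\{x:\gamma(K-x)\ge b^{-2}\}
$$
is convex. It is also symmetric and bounded. By (7) and the definition of $\mathcal C$,
$$
\mathrm P(E,\ Y\notin\mathcal C)\le\mathrm P(E,\ y\notin K)+\mathrm P(y\in K,\ Y\notin\mathcal C)\le4b^{-2}.
$$
Thus $E_1=E\cap\{Y\in\mathcal C\}$ has probability at least $1/(2b)$.

For either sign, Gaussian integration gives
$$
b^3\ge\int_KF(u)F(\pm u)\,d\gamma(u)=\mathbb E\Big[e^{\pm\langle Y,Y'\rangle/36}\,\gamma\Big(K-\frac{Y\pm Y'}6\Big)\Big].
$$
If $Y,Y'\in3\mathcal C$, then $(Y\pm Y')/6\in\mathcal C$. Therefore
$$
\mathbb E\big[e^{|\langle Y,Y'\rangle|/36}\,;\,Y,Y'\in3\mathcal C\big]\le2b^5. \tag{8}
$$

*Step 2: passing to a product set.* We count four-cycles, a device familiar from additive combinatorics [24]. Let $e(h,t)=\mathrm P(E_1\mid H=h,R=t)$, which vanishes unless $h+t\in\mathcal C$. Two applications of the Cauchy–Schwarz inequality give
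$$
\mathbb E\big[e(H,R)\,e(H,R')\,e(H',R)\,e(H',R')\big]\ge(2b)^{-4}>b^{-5}.
$$
Fix values $(H',R')=(h_0,t_0)$ at which the conditional expectation is at least $b^{-5}$. Then $h_0+t_0\in\mathcal C$. With $\mathcal H=\mathcal C-t_0$ and $\mathcal R=\mathcal C-h_0$, we have $\mathcal H+\mathcal R\subset3\mathcal C$, and
$$
E_2=E\cap\{H\in\mathcal H,\ R\in\mathcal R\}\quad\text{satisfies}\quad\mathrm P(E_2)\ge b^{-5}.
$$
Let $\mathrm Q$ be the law obtained by conditioning every copy of $H$ to lie in $\mathcal H$ and every copy of $R$ to lie in $\mathcal R$. All these vectors remain independent under $\mathrm Q$, and they are bounded. By (8),
$$
\mathbb E_{\mathrm Q}\,e^{|\langle Y,Y'\rangle|/36}\le2b^{15}\le b^{16}.
$$

Let $c=\mathbb E_{\mathrm Q}H$. Replace $H$, $R$ and $r$ by $H-c$, $R+c$ and $r(\cdot+c)$, and shift $\mathcal H$ and $\mathcal R$ accordingly. This changes none of $Y$, $\Lambda$, $E$ and $E_2$, so we may assume $\mathbb E_{\mathrm Q}H=0$. Jensen's inequality, averaging first over $H'$ and then also over $H$, yields
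$$
\mathbb E_{\mathrm Q}\,e^{|\langle H+R,R'\rangle|/36}\le b^{16},\qquad
\mathbb E_{\mathrm Q}\,e^{|\langle R,R'\rangle|/36}\le b^{16}. \tag{9}
$$
Since $\langle H,R'\rangle=\langle H+R,R'\rangle-\langle R,R'\rangle$, the Cauchy–Schwarz inequality gives the first bound below. Convexity then gives the second:
$$
\mathbb E_{\mathrm Q}\,e^{|\langle H,R\rangle|/72}\le b^{16},\qquad
\mathbb E_{\mathrm Q}\,e^{|\langle H,G\rangle|/72}\le b^{16}. \tag{10}
$$

*Step 3: subtracting a guide from Gaussian noise.* Let $R^{(1)},\dots,R^{(36)}$ be the copies forming $G$, and let $g^{(1)},\dots,g^{(36)}$ be independent standard normal vectors. Under $\mathrm Q$, the family $(g^{(i)}-R^{(i)}/6)_{i\le36}$ has a density with respect to $\gamma^{\otimes36}$. By (9), the second moment of this density is
$$
\big(\mathbb E_{\mathrm Q}\,e^{\langle R,R'\rangle/36}\big)^{36}\le b^{576}.
$$
The map $(u_i)\mapsto\frac16\sum_iu_i$ sends $\gamma^{\otimes36}$ to $\gamma$, and it sends this family to a vector distributed as $g-G$. By the Cauchy–Schwarz inequality, for every Borel set $\mathcal D$,
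$$
\mathrm Q(g-G\in\mathcal D)\le b^{288}\gamma(\mathcal D)^{1/2}. \tag{11}
$$

*Step 4: bounding $\Lambda$.* For all vectors $u,h,t$,
$$
\frac{\varphi(u-h)\varphi(u-t)}{\varphi(u)\varphi(u-h-t)}=e^{\langle h,t\rangle}.
$$
Applying this with $(u,h,t)=(y,H,R)$ and with $(y,H,G)$, we obtain
$$
\Lambda=X_1X_2\,\frac{r(y-G)}{\varphi(y-G)}\,e^{\langle H,G\rangle-\langle H,R\rangle}, \tag{12}
$$
where
$$
X_1=\frac{f_H(g+H)f_R(g+R)}{f_Y(y)\,\varphi(g)},\qquad X_2=\frac{\varphi(g+H)}{f_H(g+H)} .
$$
Clearly $\mathbb EX_2=1$. Changing variables from $g$ to $y$ and using the independence of $H$ and $R$,
$$
\mathbb EX_1=\int\frac{\mathbb Ef_H(u-R)\ \mathbb Ef_R(u-H)}{f_Y(u)}\,du=\int f_Y(u)\,du=1 .
$$

Let $\mathrm P^*$ be the law under which $(g,H,R)$ is unconditioned and the 36 copies forming $G$ are conditioned to lie in $\mathcal R$. The intersection of $E_2$ with each of the following five events has $\mathrm P^*$-probability at most $b^{-6}$:

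- $\{X_1>b^6\}$ and $\{X_2>b^6\}$, by Markov's inequality.
- $\{e^{|\langle H,R\rangle|}>b^{1584}\}$ and $\{e^{|\langle H,G\rangle|}>b^{1584}\}$, by (10), since $1584=72\cdot22$.
- $\{y-G\in\mathcal D\}$ with $\mathcal D=\{r/\varphi>b^{590}\}$. Here $\gamma(\mathcal D)\le b^{-590}$, so (7), applied given $G$, and (11) give the bound $b\cdot b^{288}\cdot b^{-295}$.

Outside these events, (12) gives $\Lambda\le b^{12+590+3168}\le b^{4000}$. Since $5b^{-6}<\mathrm P(E_2)/2$, we have $\mathrm P^*(\Lambda\le b^{4000}\mid g,H,R)\ge1/2$ on a subset of $E_2$ of positive probability. On that subset,
$$
\mathrm P(\Lambda\le b^{4000}\mid g,H,R)\ge\tfrac12\mathrm P(R\in\mathcal R)^{36}\ge\tfrac12b^{-180}>b^{-200}.
$$
This contradicts $E_2\subset E$. ∎

We now return to the chain. Let $f$ be the density of $y$ under $\mathrm P_w$, and put $R_k=\sum_{l>k}\theta_la_l$. Let $f_{k,z}$ be the density of $g+R_k$ when the chain continues from $Z_k=z$, and let $r_k$ be the density of $g+H_k$. Define
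$$
\rho_k=\frac{f_{k,Z_k}(y-H_k)}{f(y)},\qquad
h_k=\frac1J\sum_{j=1}^J\frac{\varphi(y-H_k-G_{kj})}{r_k(y-G_{kj})}.
$$
For fixed $y$ and guides, both are functions of $\xi_k$. The function $\rho_k$ is the density of the posterior law of $\xi_k$ with respect to its prior law. Put $\Gamma=b^{4240}$, and call a full path *good* if
$$
\rho_{k+1}\le\Gamma h_k\qquad\text{for all }0\le k<p .
$$

**Lemma A.2.** *With the parameters of Theorem 2.3, the $\mathrm P_w$-probability that $L(y)\le M$ and the path generating $y$ is not good is at most $\eta/4$.*

*Proof.* Fix $k$ and put $\zeta=\eta/(20p)$, so that $\zeta/S\ge M/b$. All exceptional events below are intersected with $\{L(y)\le M\}$.

First we compare $\rho_k$ with $h_k$. States $z$ with $\mathrm P(Z_k=z)<\zeta/S$ have total probability at most $\zeta$. Condition on $Z_k=z$ for any other state. Then $H_k$ and $R_k$ are independent, and the conditional density $f^z$ of $y$ satisfies $f^z\le(b/M)f$. In particular, $f^z(y)/\varphi(y)\le b$ when $L(y)\le M$.

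Apply Lemma A.1 to these conditional laws, with $r=r_k$. The 36 chains behind a guide are all in state $z$ at time $k$ with probability at least $b^{-36}$, and the guide then has the law required in that lemma. So, outside an event of probability $1/b\le\zeta$, each guide independently has conditional probability at least $b^{-236}$ of satisfying
$$
\frac{f_{k,z}(y-H_k)}{f^z(y)}\le b^{4000}\,\frac{\varphi(y-H_k-G_{kj})}{r_k(y-G_{kj})}.
$$
All $J=b^{237}$ guides fail with probability at most $e^{-b}\le\zeta$. Hence, outside an event of probability $3\zeta$,
$$
\rho_k\le b\cdot b^{4000}\cdot J\,h_k=b^{4238}h_k. \tag{13}
$$

Next we compare $\rho_{k+1}$ with $\rho_k$. Choose a unit vector $v$ such that $a_{k+1}$ is a multiple of $v$, and write $u^\perp$ for the component of $u$ orthogonal to $v$. Let $\varphi_1$ be the univariate standard normal density. Let $f_z^\perp$ be the marginal of $f_{k+1,z}$ on $v^\perp$, taken to be 1 if $d=1$. Then $f_{k+1,z}(u)\le\varphi_1(0)f_z^\perp(u^\perp)$. The function
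$$
s(u)=\varphi_1(\langle u+H_k,v\rangle)\,\frac1S\sum_{z=1}^Sf_z^\perp(u^\perp)
$$
is a probability density determined by $\xi_k$. Since $R_k^\perp=R_{k+1}^\perp$,
$$
\frac{\rho_{k+1}}{\rho_k}=\frac{f_{k+1,Z_{k+1}}(g+R_{k+1})}{f_{k,Z_k}(g+R_k)}
\le S\,e^{\langle y,v\rangle^2/2}\,\frac{s(g+R_k)}{f_{k,Z_k}(g+R_k)} .
$$
The last fraction has conditional mean one given $\xi_k$, so it exceeds $1/\zeta$ with probability at most $\zeta$. Also $\mathrm P_0(e^{\langle y,v\rangle^2/2}>t)\le1/t$ for $t\ge1$, and so
$$
\mathrm P_w\big(L(y)\le M,\ e^{\langle y,v\rangle^2/2}>M/\zeta\big)\le\zeta .
$$
Outside these two events, $\rho_{k+1}/\rho_k\le SM/\zeta^2\le b^2$. Combining this with (13) and summing over $k$ gives the bound $5p\zeta=\eta/4$. ∎

To finish the proof of Theorem 2.3, fix $y$ and the guides. Let $\kappa$ be the posterior probability that the path is not good. Put $u_p=\rho_p\mathbf 1\{\text{good}\}$, and let $u_k$ be its conditional expectation given $\xi_k$ under the prior chain. The $k$-th condition in the definition of a good path depends only on $\xi_{k+1}$. Hence
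$$
u_{k+1}\le\rho_{k+1}\mathbf 1\{\rho_{k+1}\le\Gamma h_k\}\le\Gamma h_k. \tag{14}
$$
By Section A.1, $V_k=\nu_k(u_k)$ is a martingale with $V_0=1-\kappa$ and $V_p\le\hat L/L(y)$.

Section A.1 also gives $\mathbb ED_{kj}=r_k(y-G_{kj})$. Let $\mathcal E_k$ be the event that $D_{kj}\le b^{238}r_k(y-G_{kj})$ for all $j$. It is determined by the first $k$ rounds, and $\mathrm P(\mathcal E_k^c)\le J/b^{238}=1/b$. On $\mathcal E_k$, formula (3) gives $\pi_i\ge b^{-238}\omega_ih_k(\xi^i)$. By (6) and (14),
$$
\mathbb E\big[(V_{k+1}-V_k)^2;\mathcal E_k\big]\le\frac{b^{238}\Gamma}{N}\,\mathbb E\nu_k(u_k)\le\frac{b^{4478}}{b^{4503}}=b^{-25}.
$$
The martingale increments are orthogonal, so $\sum_k\mathbf 1_{\mathcal E_k}(V_{k+1}-V_k)$ has second moment at most $pb^{-25}\le b^{-2}$. This sum equals $V_p-V_0$ outside an event of probability $p/b$. Consequently,
$$
\mathbb E\big[(1-\hat L/L(y))_+\,\big|\,y,\text{guides}\big]\le\kappa+\frac{p+1}{b}.
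$$
Because $\hat L/L(y)$ has conditional mean one, its mean absolute deviation is twice the left side. Lemma A.2 says that $\mathbb E_w[\kappa;L(y)\le M]\le\eta/4$. The left side of (4) is therefore at most $\eta/2+2(p+1)/b\le\eta$.

Finally, given $y$, the random measure $\rho_p\nu_p$ has the posterior law of the path as its mean, and its total mass is $\hat L/L(y)$. The path of $\hat\theta$ is drawn from its normalization. Normalizing changes the mass of any set by at most $|\hat L/L(y)-1|$, which proves the second assertion. ∎

### A.3 Proof of Theorem 2.4

The size was established after (5). The test runs the procedure of Section 2.1 a total of $(B+1)d$ times with $b=\lceil200Sp\Delta^3\rceil$, which gives the bound on the cost.

Put $\eta_0=d/\Delta=\varepsilon\vartheta/16$. We claim that
$$
\mathrm P_0(T_n=\infty)\le2\eta_0,\qquad \mathbb E_0\big[|T_n-L|;\,T_n<\infty\big]\le3\eta_0. \tag{15}
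$$
The first bound follows from $\mathbb E_0\hat L_j=1$, the normal tail bound and a union bound.

For the second, Theorem 2.3 shows that $\{L\le2\Delta\}$ contributes at most $1/\Delta\le\eta_0$. On $\{L>2\Delta,\ T_n<\infty\}$ we have $|T_n-L|\le L$, so this event contributes at most its $\mathrm P_w$-probability. Now $L_0=1$ and $L_j\le L_{j-1}e^{y_j^2/2}$, because $y_jx-x^2/2\le y_j^2/2$ for all real $x$. On the event in question, the first index $j$ with $L_j>2\Delta$ therefore satisfies
$$
L_j\le2\Delta^2\qquad\text{and}\qquad\hat L_j\le\Delta<L_j/2 .
$$
By Theorem 2.3, applied to the first $j$ rows, this has $\mathrm P_w$-probability at most $2/\Delta$ for each $j$. Summing over $j$ proves (15).

Let $\alpha\in[5\vartheta/8,\vartheta]$. Let $\phi_\alpha$ be the test of size $\alpha$ that rejects for large $T_n$, using its tie-breaking variable, and let $c\ge0$ be its critical value. Since $\alpha\le\mathrm P_0(T_n\ge c)\le2\eta_0+1/c$, we have $c\le2/\vartheta$.

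Take any test $\psi$ of level $\alpha$. On $\{T_n<\infty\}$ we have $(\psi-\phi_\alpha)(T_n-c)\le0$. On $\{T_n=\infty\}$ we have $\phi_\alpha=1$, and hence $(\psi-\phi_\alpha)(L-c)\le c$. By (15),
$$
\mathbb E_w(\psi-\phi_\alpha)\le\mathbb E_0\big[(\psi-\phi_\alpha)(L-c)\big]\le3\eta_0+\frac{4\eta_0}{\vartheta}\le\frac\varepsilon2 .
$$
Thus
$$
\mathbb E_w\phi_\alpha\ge\Pi_w(\alpha)-\varepsilon/2. \tag{16}
$$

Now take $\alpha=\vartheta_1\triangleq(1-\varepsilon/4)\vartheta$. When $\phi_\alpha$ rejects, $\mathcal N$ is conditionally binomial with $B$ trials and success probability at most $\vartheta_1$. If (5) then fails, $\mathcal N$ exceeds its mean by more than $B\vartheta\varepsilon/4-1\ge B\vartheta\varepsilon/8$. By Chebyshev's inequality, this has probability at most
$$
64/(B\vartheta\varepsilon^2)\le\varepsilon/4. \tag{17}
$$
Multiplying a test by $t\in[0,1]$ shows that $\Pi_w(t\vartheta)\ge t\,\Pi_w(\vartheta)$. Hence $\Pi_w(\vartheta_1)\ge\Pi_w(\vartheta)-\varepsilon/4$. Together with (16) and (17), this proves the theorem. ∎

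### A.4 Proof of Corollary 2.5

We solve a zero-sum game by multiplicative weights, as in [25]. Assume $m\ge2$ and put $t_0=\lceil2\varepsilon^{-2}\log m\rceil$. For any vectors $\ell_t\in[0,1]^m$, the probability vectors
$$
\lambda_{t,i}\propto\exp\Big(-\sqrt{8(\log m)/t_0}\,\sum_{s<t}\ell_{s,i}\Big)
$$
satisfy, by [26, Theorem 2.2],
$$
\frac1{t_0}\sum_{t\le t_0}\langle\lambda_t,\ell_t\rangle\le\frac1{t_0}\sum_{t\le t_0}\ell_{t,i}+\sqrt{\frac{\log m}{2t_0}}\qquad\text{for every }i. \tag{18}
$$
In round $t$, let $\psi_t$ be the test of Theorem 2.4, with accuracy $\varepsilon/2$, for the weight $\sum_i\lambda_{t,i}w^{(i)}$. This weight has at most $mS$ states. Let $\ell_{t,i}$ indicate whether $\psi_t$ rejects on a fresh observation simulated from $\mathrm P_{w^{(i)}}$. To the actual data, apply $\psi_t$ with $t$ chosen uniformly from $\{1,\dots,t_0\}$.

This test has size $\vartheta$. The left side of (18) has expectation at least $v-\varepsilon/2$, because the best average power against any mixture is at least $v$. The first term on the right has expectation equal to the average power of the final test under $w^{(i)}$. The last term is at most $\varepsilon/2$. ∎

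### A.5 Proof of Corollary 2.6

Condition on $\hat\Sigma$. Under $\mathrm H_0$, the vectors $\bar x,z_1,\dots,z_B$ are independent and identically distributed, so the size is $\vartheta$.

Let $\tau$ be the total variation distance between $N(0,\Sigma)$ and $N(0,\hat\Sigma)$. By [27, Theorem 1.1],
$$
\tau\le\tfrac32\big\|\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}-I_p\big\|_F .
$$
It suffices to show that the conditional power is at least $\Pi_w(\vartheta)-\varepsilon-8\tau/\vartheta$. This is trivial if $\tau>\vartheta/8$, so assume $\tau\le\vartheta/8$.

Replacing $\Sigma$ by $\hat\Sigma$ moves the law of $\bar x$ by at most $\tau$ in total variation, under either hypothesis. The best average power $\hat\Pi_w$ for covariance $\hat\Sigma$ therefore satisfies $\hat\Pi_w(\alpha)\ge\Pi_w(\alpha-\tau)-\tau$.

Take $\alpha=\vartheta_1-\tau\ge5\vartheta/8$, and let $\phi_\alpha$ be the threshold test of Section A.3 designed for $\hat\Sigma$. Its true size is at most $\vartheta_1$, so (17) applies to the reference vectors $Az_l$. By (16), its true average power is at least $\Pi_w(\vartheta_1-2\tau)-2\tau-\varepsilon/2$. The test (5) thus has average power at least
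$$
\Pi_w(\vartheta_1-2\tau)-2\tau-\frac{3\varepsilon}4\ \ge\ \Pi_w(\vartheta)-\varepsilon-\frac{4\tau}{\vartheta}. \qquad∎
$$
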